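\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fGIG}{\mathrm{fGIG}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\calT}{\mathcal T}
\newcommand{\calP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Supercritical free perpetuities and\\ the matrix Dufresne identity for all drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-time behaviour of the free affine recursion
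$X\mapsto A^{1/2}XA^{1/2}+B$, where $A\ge0$ is injective and not a scalar
and $B\ge0$ is nonzero. The emphasis is on the supercritical case
$\varphi(A)>1$, in which the associated perpetuity diverges. Under a sharp
logarithmic moment condition, an explicit proportion of the spectrum stays
finite, and we classify all stationary laws on $[0,\infty]$. If
$\varphi(A)>1$, $\varphi(A^{-1})>1$ and $\varphi(B)<\infty$, then the finite
part has tail exponent $1/2$, and after $n$ steps the spectrum on the scale
$n^2$ has a universal limit. No moment of $A$ has to be finite.
For conjugation-invariant random matrices with logarithmic moments, the
finite part is an ordinary perpetuity of smaller size. Under uniform
integrability assumptions, its large-dimensional limit is described by the
free recursion. As applications, we extend the Dufresne identity for real
matrices to all real drifts and prove a free Dufresne identity for all real
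drifts. The laws in the latter are the boundary laws of the free GIG family.
\end{abstract}

\section{Introduction}

By the identity of \citet{Dufresne}, the integral of a geometric Brownian
motion with negative drift is a reciprocal gamma variable. This is the basic
explicit example of a perpetuity, and it is closely tied to the
Matsumoto--Yor property \citep{MatsumotoYor}. \citet{RiderValko} proved a
version for real $N\times N$ matrices with drift $-\alpha$, provided that
$2\alpha>N-1$. Related matrix recursions were treated by \citet{GBL} and
\citet{ABO}. \citet{BKS} developed the theory of free perpetuities
$X\stackrel{\mathrm d}=A^{1/2}XA^{1/2}+B$ for $\varphi(A)\le1$. In the
critical case $\varphi(A)=1$, with $A$ of finite variance, they found a tail
of order $t^{-1/2}$. Spectral distributions of matrix perpetuities were
studied by \citet{KS}.

These theorems concern convergent series or integrals. A divergent positive
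scalar perpetuity is just $+\infty$, but for operators a part of the spectrum
may remain finite. We describe that part. The starting point is an
observation of \citet{NasuSakuma}: their two-parameter free Matsumoto--Yor
property does not degenerate to the usual one when the rate $\lambda$ is
less than one. For $|\lambda|<1$, the limiting marginal is a mixture of an
atom at zero and a free Poisson law of rate exactly one. We show that this
mixture is the law of the reciprocal of a divergent free Dufresne integral.
Its atom, and the inverse square root singularity next to the atom, turn out
to be general features of supercritical perpetuities.

Theorem~\ref{thm:free} classifies the stationary laws of the free recursion
on $[0,\infty]$ and their domains of attraction.
Theorem~\ref{thm:universal} treats the regime $\varphi(A)>1$,
$\varphi(A^{-1})>1$, $\varphi(B)<\infty$. There the critical exponent $1/2$
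appears without any tuning of $A$, and the boundary between the finite and
the escaping spectrum has a universal profile. Both proofs rest on a planar
map which transports the Cauchy transform and is monotone in its two
variables. Section~\ref{sec:matrix} deals with invariant random matrices and
their large-dimensional limit. In Section~\ref{sec:dufresne} we remove the
restriction $2\alpha>N-1$ from the matrix Dufresne identity and prove the
free identity.

\section{Free perpetuities on the extended half-line}\label{sec:free}

Let $(\mathcal A,\varphi)$ be a von Neumann algebra with a faithful normal
tracial state and unit $I$. Algebraic operations are taken in the
$*$-algebra of affiliated operators. Throughout, $A$ and $B$ are positive
affiliated operators, $A$ is injective and not a scalar, and $B\ne0$. Their
joint distribution is arbitrary.

Let $\calP$ be the set of probability measures on the compact space
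$[0,\infty]$, with the weak topology and the stochastic order $\preceq$.
For $\mu\in\calP$, put
\[
 m(\mu)=\mu([0,\infty)),\qquad
 F_\mu(u)=\int\frac{\mu(\dd z)}{1+uz}\quad(u>0).
\]
We call $m(\mu)$ the \emph{finite mass} of $\mu$. The function $F_\mu$ is
nonincreasing and $F_\mu(0+)=m(\mu)$. The constants and the functions
$(1+uz)^{-1}$ span a dense subspace of $C[0,\infty]$, so weak convergence is
equivalent to pointwise convergence of these transforms.

If $X\ge0$ is bounded, has law $\mu$ and is free from $\{A,B\}$, let
$\calT\mu$ be the law of $A^{1/2}XA^{1/2}+B$. For general $\mu\in\calP$, let
$\mu^K$ be its image under $z\mapsto\min\{z,K\}$, and let $\calT\mu$ be the
increasing limit of $\calT\mu^K$ as $K\to\infty$.
If $(G_j,B_j)$ are $*$-free copies of a pair $(G,B)$ with $GG^*=A$, then
\begin{equation}\label{eq:sum}
 X_n=\sum_{j=1}^n G_1\cdots G_{j-1}\,B_j\,G_{j-1}^*\cdots G_1^*
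\end{equation}
has law $\calT^n\delta_0$. Indeed, $G=A^{1/2}w$ with $w$ unitary, and if $X$
is free from $\{G,G^*,B\}$, then so is $wXw^*$.

Set $\kappa=1$ if $\varphi(A)\le1$, and $\kappa=0$ if $\varphi(A^{-1})\le1$.
These cases exclude each other because $A$ is not a scalar. In the remaining
case, let $\kappa$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:kappa}
 \varphi\bigl((\kappa I+(1-\kappa)A)^{-1}\bigr)=1.
\end{equation}
It exists and is unique by Lemma~\ref{lem:monotone} below. Our moment
condition is
\begin{equation}\label{eq:log}
 \varphi\bigl(\log(I+\widetilde B)\bigr)<\infty,\qquad
 \widetilde B=B^{1/2}(I+A)^{-1}B^{1/2}.
\end{equation}
It holds in particular if $\varphi(\log(I+B))<\infty$.

\begin{theorem}\label{thm:free}
Assume \eqref{eq:log}. For each $\theta\in[0,\kappa]$, the map $\calT$ has
exactly one fixed point $\sigma_\theta$ of finite mass $\theta$, and it has
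no other fixed points. For every $\mu\in\calP$,
\[
 \calT^n\mu\Longrightarrow\sigma_{\min\{m(\mu),\kappa\}}.
\]
In particular, the law of $X_n$ converges to $\sigma_\kappa$. If
\eqref{eq:log} fails, then $\calT^n\mu\Longrightarrow\delta_\infty$ for every
$\mu\in\calP$.
\end{theorem}

For the second theorem, define $\Psi:(0,\infty)\to\mathbb R$ by
\begin{equation}\label{eq:Psi}
 \Psi(y)=\zeta\cot\zeta,\qquad\text{where}\quad
 y=\Bigl(\frac{\sin\zeta}{\zeta}\Bigr)^2,\quad -\infty<\zeta^2<\pi^2.
\end{equation}
The product formula for the sine shows that $y$ determines $\zeta^2$. We have
$\Psi(y)\sim-y^{-1/2}$ as $y\downarrow0$ and $\Psi(y)\sim\frac12\log y$ as
$y\to\infty$.

\begin{theorem}\label{thm:universal}
Suppose that $\varphi(A),\varphi(A^{-1})\in(1,\infty]$ and
$\varphi(B)<\infty$. With $f=\kappa(\kappa I+(1-\kappa)A)^{-1}$, put
\[
 b=\varphi(Bf)>0,\qquad
 v=\frac1{\varphi(f-f^2)}-\frac1{\kappa(1-\kappa)}>0.
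\]
\begin{enumerate}
\item The finite part of $\sigma_\kappa$ satisfies
\begin{equation}\label{eq:tail}
 \sigma_\kappa(\{z:t<z<\infty\})\sim\frac2\pi\sqrt{\frac{2b}{v\,t}},
 \qquad t\to\infty.
\end{equation}
\item Let $m(\mu)>\kappa$, for instance $\mu=\delta_0$, and put
$s_n=bvn^2/2$. For every $y>0$,
\begin{equation}\label{eq:front}
 \frac{vn}2\left(F_{\calT^n\mu}\Bigl(\frac1{s_ny}\Bigr)-\kappa\right)
 \longrightarrow\Psi(y).
\end{equation}
If $\nu_n$ is $vn/2$ times the image of $\calT^n\mu$ under $z\mapsto z/s_n$,
then $\nu_n$ converges vaguely on $(0,\infty)$ to the measure $\nu$ determined
by $\Psi'(y)=\int z(z+y)^{-2}\,\nu(\dd z)$. This measure does not depend on
$A$, $B$ or $\mu$.
\end{enumerate}
\end{theorem}

By contrast, the tail exponent of a convergent scalar perpetuity varies with
the law of the multiplier \citep{Kesten}.

\begin{remark}\label{rem:origin}
The fixed points of finite mass one are the free perpetuities of \citet{BKS},
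who also describe a single step of the recursion by subordination.
Lemma~\ref{lem:transport} is a real-variable relation of that kind. The
number $\kappa$ is the proportion of negative free Lyapunov exponents of
$A^{1/2}$; their distribution is known from \citet{Kargin} and
\citet{HaagerupMoller}. The escape of only a part of the spectrum is
suggested by two special matrix models: the Morse potential of \citet{GBL}
has finitely many bound states, and \citet{GrabschTexier} found a sequence
of transitions in a degenerating matrix GIG ensemble.
\end{remark}

\section{Proof by monotone characteristics}

The first lemma and Lemma~\ref{lem:transport} also hold for $B=0$, with the
same proofs.

\begin{lemma}\label{lem:basic}
The map $\calT:\calP\to\calP$ is order preserving and continuous, and
$m(\calT\mu)=m(\mu)$.
\end{lemma}

\begin{proof}
Two ordered laws can be realized by ordered commuting operators, which gives
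the first assertion. For $u\ge0$, put
\[
 A_u=A^{1/2}(I+uB)^{-1}A^{1/2}.
\]
Suppose first that $K^{-1}I\le A\le KI$ and $B\le KI$. Let $u>0$,
$Y=(uA_u)^{-1}$, $R=(I+X)^{-1}$ and $X'=A^{1/2}XA^{1/2}+B$. Then
\begin{equation}\label{eq:resolvent}
\begin{aligned}
 (I+uX')^{-1}&=u^{-1}A^{-1/2}(X+Y)^{-1}A^{-1/2},\\
 (X+Y)^{-1}&=R^{1/2}\bigl(I-R+R^{1/2}YR^{1/2}\bigr)^{-1}R^{1/2}.
\end{aligned}
\end{equation}
For all $0\le R\le I$, the spectrum of the last bracket lies in a fixed
compact subset of $(0,\infty)$. Polynomial approximation therefore expresses
$F_{\calT\mu}(u)$ as a limit, uniform in $\mu\in\calP$, of polynomials in the
moments of $R^{1/2}$. This gives continuity. The quantile functions satisfy
$K^{-1}Q_\mu\le Q_{\calT\mu}\le KQ_\mu+K$, so the finite mass is preserved.

In general, clip the spectrum of $A$ to $[K^{-1},K]$ and that of $B$ to
$[0,K]$. The old and the new $X'$ have the same compression by a projection
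of trace at least $1-\varepsilon_K$, where $\varepsilon_K\to0$ does not depend
on $X$. Their distribution functions thus differ by at most $\varepsilon_K$,
and both properties pass to the limit.
\end{proof}

For $x\in(0,1)$ and $u\ge0$, let $\rho=\rho(x,u)>0$ be the unique solution of
$\varphi((I+\rho A_u)^{-1})=x$. With $D=(I+\rho A+uB)^{-1}$, define
\[
 U(x,u)=\frac{u(1-x)}{x\rho(x,u)},\qquad
 V(x,u)=u\,\varphi(B^{1/2}DB^{1/2}),\qquad
 L(x)=\frac{1-x}{x\rho(x,0)}.
\]
These functions are continuous in $x$. Since
$(I+\rho A_u)^{-1}=I-\rho A^{1/2}DA^{1/2}$, traciality gives
\begin{equation}\label{eq:xV}
 x-V(x,u)=\varphi(D).
\end{equation}

\begin{lemma}\label{lem:monotone}
\begin{enumerate}
\item On $(0,1)\times(0,\infty)$, the functions $U$ and $V$ are positive and
nondecreasing in each variable, and $x-V(x,u)$ is strictly increasing in $x$.
\item $U(x,u)/u\uparrow L(x)$ as $u\downarrow0$. The function $L$ is smooth
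and increases strictly from $1/\varphi(A^{-1})$ to $\varphi(A)$. We have
$L<1$ on $(0,\kappa)$ and $L>1$ on $(\kappa,1)$.
\item Fix $x,c\in(0,1)$ and $u_0>0$. For $0<u\le u_0$, the sum
$\sum_{j\ge0}V(x,c^ju)$ lies between two fixed positive multiples of
$\varphi(\log(I+u\widetilde B))$.
\item Under the assumptions of Theorem~\ref{thm:universal},
$V(x,u)\le u\varphi(B)$, and as $(\delta,u)\to(0,0)$,
\begin{equation}\label{eq:local}
 U(\kappa+\delta,u)=u\bigl(1+v\delta+O(\delta^2+u)\bigr),\qquad
 V(\kappa+\delta,u)=u\bigl(b+o(1)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\rho$ is strictly decreasing in $x$. As $u$ increases, $A_u$
decreases and $uA_u$ increases. Hence $\rho$ is nondecreasing and $\rho/u$ is
nonincreasing in $u$. This proves that $U$ is nondecreasing in $u$. It also
proves the assertions on $V$, by \eqref{eq:xV} and
\[
 V(x,u)=\varphi\bigl(B^{1/2}(u^{-1}I+(\rho/u)A+B)^{-1}B^{1/2}\bigr).
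\]
For $g=(I+\rho A_u)^{-1}$, differentiation of $\varphi(g)=x$ gives
\[
 \partial_x\log\frac{1-x}{x\rho}
 =\frac1{\varphi(g-g^2)}-\frac1{x(1-x)}\ge0,
\]
because $\varphi(g-g^2)=x(1-x)-\Var(g)$. The inequality is strict for $u=0$.
This completes the proof of 1.

The first claim in 2 follows from $A_u\uparrow A$. For $u=0$ we have
$L(x)=\varphi(Ag)/\varphi(g)$, and monotone convergence gives the limits of
$L$ at $0$ and $1$. The equation $L(\kappa)=1$ says that
$\rho(\kappa,0)=(1-\kappa)/\kappa$, which is \eqref{eq:kappa}.

For 3, write $V(x,u)=\varphi(uB_\rho(I+uB_\rho)^{-1})$ with
$B_\rho=B^{1/2}(I+\rho A)^{-1}B^{1/2}$. Since
$\rho(x,0)\le\rho\le\rho(x,u_0)$, the operator $B_\rho$ lies between two fixed
positive multiples of $\widetilde B$. Moreover, $\sum_jc^jt/(1+c^jt)$ is
comparable to $\log(1+t)$ for $t\ge0$.

For 4, the bound on $V$ follows from $D\le I$. Put $D_0=(I+\rho A)^{-1}$.
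Then $D_0-D=uD_0BD$ has trace at most $u\varphi(B)$, so
$|\varphi(D_0)-x|\le u\varphi(B)$ by \eqref{eq:xV}. Thus
$\rho(x,u)=\rho(x+O(u),0)$, and $U(x,u)/u=L(x)+O(u)$ near $x=\kappa$. The
derivative formula gives $L'(\kappa)=v$. Finally, $D\to f$ boundedly in
measure, so $\varphi(BD)\to b$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $\mu\in\calP\setminus\{\delta_0,\delta_\infty\}$ and $u>0$. There is
$x\in(0,1)$ such that
\[
 F_{\calT\mu}(u)=x-V(x,u),\qquad F_\mu(U(x,u))=x.
\]
\end{lemma}

\begin{proof}
We use subordination in the following form
\citep{Biane1998,BelinschiBercovici}. If a self-adjoint $X$ is free from a
von Neumann subalgebra $\mathcal N$ and a self-adjoint $Y$ is affiliated with
$\mathcal N$, then there are analytic self-maps $\omega_1,\omega_2$ of the
upper half-plane such that the conditional expectations of $(z-X-Y)^{-1}$
onto $W^*(X)$ and $\mathcal N$ are $(\omega_1(z)-X)^{-1}$ and
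$(\omega_2(z)-Y)^{-1}$. Moreover,
$\omega_1(z)+\omega_2(z)=z+1/\varphi((z-X-Y)^{-1})$.

Suppose that $X\sim\mu$ is bounded, and take $\mathcal N=W^*(A,B)$ and
$Y=(uA_u)^{-1}$. Since $X\ne0$ and $Y$ is injective, the spectral projections
$p,q$ of $X,Y$ for $[\varepsilon,\infty)$ satisfy $\varphi(p)+\varphi(q)>1$
when $\varepsilon$ is small. The sum of two such free projections is
invertible. Hence $X+Y\ge\varepsilon(p+q)$ has a bounded inverse.

Let $z\to0$. The two conditional expectations converge in norm to nonzero
negative operators, so $\omega_1,\omega_2$ have finite real limits $-s,-r$.
The operators $(X+s)^{-1}$ and $(Y+r)^{-1}$ are positive, and both have trace
$1/(r+s)$. It follows that
\[
 x:=\frac s{r+s}=\varphi\bigl(Y(Y+r)^{-1}\bigr)>0,\qquad
 1-x=\frac r{r+s}=\varphi\bigl(X(X+s)^{-1}\bigr)>0.
\]
Thus $r,s>0$ and $F_\mu(1/s)=x$. The first formula also says that
$\rho(x,u)=ur$, whence $U(x,u)=1/s$. In the trace of the first line of
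\eqref{eq:resolvent}, we may replace $(X+Y)^{-1}$ by its conditional
expectation $(Y+r)^{-1}$; if $A^{-1}$ is unbounded, truncate it and use
monotone convergence. This gives $F_{\calT\mu}(u)=\varphi(D)=x-V(x,u)$.

For general $\mu$, apply this to $\mu^K$. By Lemma~\ref{lem:monotone}, the
resulting numbers $x_K$ are nonincreasing in $K$. They are bounded below by
$F_{\calT\mu}(u)$, which is positive by Lemma~\ref{lem:basic}. Since
$F_{\mu^K}\to F_\mu$ locally uniformly, their limit has the required
properties.
\end{proof}

Call a finite or infinite sequence $(x_j,u_j)$ in $(0,1)\times(0,\infty)$ a
\emph{characteristic} if
\begin{equation}\label{eq:char}
 x_{j+1}=x_j+V(x_{j+1},u_j),\qquad u_{j+1}=U(x_{j+1},u_j).
\end{equation}
The sequence $x_j$ is then strictly increasing. For
$\mu\notin\{\delta_0,\delta_\infty\}$, $n\ge1$ and $u_0>0$,
Lemma~\ref{lem:transport} produces a characteristic with
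\begin{equation}\label{eq:graph}
 x_j=F_{\calT^{n-j}\mu}(u_j),\qquad 0\le j\le n.
\end{equation}

\begin{lemma}\label{lem:compare}
If two characteristics satisfy $x_0>x_0'$ and $u_0\ge u_0'$, then
$u_j\ge u_j'$ for all $j$, and $x_j-x_j'$ is nondecreasing in $j$.
\end{lemma}

\begin{proof}
We have $x_1-V(x_1,u_0')\ge x_0>x_0'=x_1'-V(x_1',u_0')$, so $x_1>x_1'$ by
Lemma~\ref{lem:monotone}. Consequently $V(x_1,u_0)\ge V(x_1',u_0')$ and
$U(x_1,u_0)\ge U(x_1',u_0')$. Now use induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\sigma$ be a fixed point of finite mass $\theta>0$. Since $B\ne0$, we
have $\sigma\ne\delta_0$. Each point of the graph of $F_\sigma$ starts an
infinite characteristic which stays on the graph. As $x_j$ increases, $u_j$
decreases. Moreover, $\sum_jV(x_0,u_j)\le1$. Therefore
\begin{equation}\label{eq:limit}
 u_j\downarrow0,\qquad x_j\uparrow\theta.
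\end{equation}
If $\theta>\kappa$, choose $x\in(\kappa,\theta)$. Then $L(x)>1$, and
$u_{j+1}\ge U(x,u_j)>u_j$ for large $j$, which is impossible. Hence
$\theta\le\kappa$. We also have $u_{j+1}\ge U(x_0,u_j)\ge cu_j$ for some
$c\in(0,1)$. Thus $\sum_jV(x_0,c^ju_0)\le1$, and \eqref{eq:log} holds by
Lemma~\ref{lem:monotone}.

Put $\beta_\theta=\theta\delta_0+(1-\theta)\delta_\infty$ for
$0\le\theta\le1$. This is the least law of finite mass $\theta$. By
Lemma~\ref{lem:basic}, $\calT^n\beta_\theta$ increases to a fixed point
$\widehat\sigma_\theta$ with $m(\widehat\sigma_\theta)\le\theta$. If
\eqref{eq:log} fails, then $\widehat\sigma_1=\delta_\infty$, and the last
assertion of the theorem follows by monotonicity.

From now on assume \eqref{eq:log}. Let $0<\theta<\kappa$ and use
\eqref{eq:graph} with $\mu=\beta_\theta$ and $u_0=u$. Then
$x_j\le x_n=\theta$ and $u_j\le L(\theta)^ju$, so
\[
 \theta-F_{\calT^n\beta_\theta}(u)\le\sum_{j\ge0}V(\theta,L(\theta)^ju).
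\]
The right side does not depend on $n$ and tends to zero with $u$. Hence
$m(\widehat\sigma_\theta)=\theta$. Since $\widehat\sigma_\theta$ decreases
with $\theta$ and no fixed point has finite mass above $\kappa$, we get
$m(\widehat\sigma_\theta)=\min\{\theta,\kappa\}$ for every $\theta\in[0,1]$.

Next, let $\sigma$ be a fixed point and let $\mu\in\calP$ satisfy
$m(\mu)\ge m(\sigma)$. We claim that
\begin{equation}\label{eq:liminf}
 \liminf_{n\to\infty}F_{\calT^n\mu}(u)\ge F_\sigma(u),\qquad u>0.
\end{equation}
We may assume $m(\sigma)>0$ and, after applying $\calT$ once,
$\mu\ne\delta_0$. Let $(x_j,u_j)$ be the characteristic of $\sigma$ and let
$(x_j',u_j')$ be the characteristic \eqref{eq:graph} of $\mu$, with
$u_0=u_0'=u$. If $x_0>x_0'$, Lemma~\ref{lem:compare} gives
\[
 x_0-x_0'\le x_n-F_\mu(u_n')\le m(\sigma)-F_\mu(u_n).
\]
By \eqref{eq:limit}, the last expression tends to $m(\sigma)-m(\mu)\le0$.
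This proves \eqref{eq:liminf}.

Applying \eqref{eq:liminf} in both directions to two fixed points of equal
finite mass proves uniqueness. For arbitrary $\mu$, take
$\sigma=\widehat\sigma_{m(\mu)}$. The relation
$\calT^n\beta_{m(\mu)}\preceq\calT^n\mu$ gives
$\limsup_nF_{\calT^n\mu}\le F_\sigma$, and \eqref{eq:liminf} gives the
convergence.
\end{proof}

A characteristic cannot continue for long after it has passed $\kappa$.

\begin{lemma}\label{lem:lifetime}
Under the assumptions of Theorem~\ref{thm:universal}, there are $d_0,K>0$
with the following property. If $(x_i,u_i)_{0\le i\le n}$ is a
characteristic, $0<d\le d_0$ and $x_j\ge\kappa+d$, then
\[
 n-j\le\frac Kd\Bigl(1+\log^+\frac{d^2}{u_j}\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:local}, we can choose $d_0<1-\kappa$ such that
\[
 U(\kappa+d,u)\ge(1+vd/2)u,\qquad V(\kappa+d,d^2)\ge bd^2/2
\]
whenever $0<d\le d_0$ and $0<u\le d^2$. By monotonicity,
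$u_{i+1}\ge(1+vd/2)\min\{u_i,d^2\}$ for $i\ge j$. After
$O(d^{-1}(1+\log^+(d^2/u_j)))$ steps, we therefore have $u_i\ge d^2$
permanently. From then on, each step adds at least $bd^2/2$ to $x_i$.
If $d>d_0/2$, at most $8/(bd_0^2)$ steps remain. Otherwise, after $O(1/d)$
further steps we have $x_i\ge\kappa+2d$ and $u_i\ge(2d)^2/4$, and we repeat
the argument with $2d$. The resulting bounds form a geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Write $\delta_j=x_j-\kappa$ along a characteristic.

For the first assertion, take the characteristic of $\sigma_\kappa$ starting
at $u_0$, and put $r=|\delta_0|+\sqrt{u_0}$ and $e_j=bu_j-v\delta_j^2/2$.
Then $r\to0$ as $u_0\to0$. By \eqref{eq:limit}, $|\delta_j|\le r$ and
$u_j\le r^2$ for all $j$. Thus \eqref{eq:local} gives, uniformly in $j$,
\begin{align*}
 e_{j+1}-e_j
 &=bu_j\bigl(v\delta_{j+1}+O(r^2)\bigr)
   -v(\delta_{j+1}-\delta_j)\bigl(\delta_{j+1}+O(r^2)\bigr)\\
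 &=o(r)\,(\delta_{j+1}-\delta_j).
\end{align*}
Since $e_j\to0$, summation yields $e_0=o(r^2)$, that is,
$bu_0\sim v\delta_0^2/2$. With $t=1/u_0$, this reads
\[
 \int_{(0,\infty)}\frac{z\,\sigma_\kappa(\dd z)}{t+z}\sim\sqrt{\frac{2b}{vt}}.
\]
Karamata's Tauberian theorem for Stieltjes transforms
\citep[Theorem~1.7.4]{BGT} gives
$\int_{(0,t]}z\,\sigma_\kappa(\dd z)\sim(2/\pi)\sqrt{2bt/v}$. Integration by
parts gives \eqref{eq:tail}.

For the second assertion, we may assume that $\mu$ is not the point mass at
zero. In that case one uses $\calT\mu$ and characteristics of length $n-1$,
which does not affect the argument. For each $n$, take the characteristic
\eqref{eq:graph} with $u_0=1/(s_ny)$. Since $m(\mu)>\kappa$, its endpoint has
the following property along every subsequence:
\begin{equation}\label{eq:endpoint}
 \text{if }u_n\to0,\text{ then }\delta_n\to m(\mu)-\kappa>0.
\end{equation}

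We first show that $n\delta_0$ is bounded. Put $d=R/n$, where $R$ is a large
constant. If $\delta_0\ge d$ and $n$ is large, Lemma~\ref{lem:lifetime} gives
$R\le K(1+\log^+(bvyR^2/2))$, which is false for large $R$.
Suppose that $\delta_0\le-2d$. For large $n$, \eqref{eq:local} gives
$U(\kappa-d,u)\le(1-vd/2)u$ for $u\le u_0$. Also
$2\varphi(B)u_0/(vd)\le d$ if $R$ is large. Induction then shows that, for
all $j\le n$,
\[
 \delta_j\le\delta_0+\varphi(B)\sum_{i<j}u_i\le-d,\qquad
 u_j\le(1-vd/2)^ju_0.
\]
By \eqref{eq:endpoint}, this happens for at most finitely many $n$.

Put $w_j=vn\delta_j/2$ and $z_j=s_nu_j$, and pass to a subsequence along which
$w_0$ converges. By \eqref{eq:local}, uniformly while $(w_j,z_j)$ stays in a
bounded set,
\[
 w_{j+1}-w_j=\frac{z_j+o(1)}n,\qquad z_{j+1}-z_j=\frac{2w_jz_j+o(1)}n.
\]
This is a consistent Euler scheme for
\[
 w'=z,\qquad z'=2wz,\qquad w(0)=\lim w_0,\qquad z(0)=1/y.
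\]
Let $[0,t_*)$ be the maximal interval of existence. By Gronwall's inequality,
$(w_{\lfloor nt\rfloor},z_{\lfloor nt\rfloor})\to(w(t),z(t))$ for
$t\in[0,1]$ with $t<t_*$. The quantity $\zeta^2=z-w^2$ is a real constant.
If $t_*<\infty$, then $w(t)\to+\infty$ and $z(t)/w(t)^2\to1$ as
$t\uparrow t_*$.

If $t_*>1$, then $(\delta_n,u_n)\to(0,0)$, contrary to \eqref{eq:endpoint}.
If $t_*<1$, apply Lemma~\ref{lem:lifetime} with $j=\lfloor nt\rfloor$ and
$d=\delta_j$, where $t<t_*$ is close to $t_*$. In the limit,
\[
 1-t\le\frac{Kv}{2w(t)}\Bigl(1+\log^+\frac{2b\,w(t)^2}{v\,z(t)}\Bigr).
\]
The right side tends to zero as $t\uparrow t_*$, which is again a
contradiction. Hence $t_*=1$.

The solution of $w'=w^2+\zeta^2$ which blows up at $1$ is
$w(t)=\zeta\cot(\zeta(1-t))$. Its regularity on $[0,1)$ forces
$\zeta^2<\pi^2$. At $t=0$ we obtain $1/y=\zeta^2/\sin^2\zeta$ and
$w(0)=\Psi(y)$. The limit does not depend on the subsequence, which proves
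\eqref{eq:front}.

Finally, let $\Psi_n(y)$ be the left side of \eqref{eq:front}, and put
$\eta_n(\dd z)=z(1+z)^{-2}\nu_n(\dd z)$. Then
\[
 \Psi_n(y)-\Psi_n(1)=(y-1)\int\frac{1+z}{y+z}\,\eta_n(\dd z).
\]
The choice $y=2$ bounds the total masses of the $\eta_n$. Any weak limit point
on $[0,\infty]$ represents $\Psi$ by the same formula. It has no atom at $0$
or $\infty$, because $\Psi(y)=o(1/y)$ at zero and $\Psi(y)=o(y)$ at infinity.
It is unique by Stieltjes inversion. This gives the vague convergence of
$\nu_n$, and differentiation in $y$ gives the formula for $\Psi'$.
\end{proof}

\section{Matrix perpetuities and the large-dimensional limit}\label{sec:matrix}

We work over $\mathbb R$ or $\mathbb C$ and write $\tr_N=N^{-1}\Tr$. A tuple
of random matrices is \emph{invariant} if its law is unchanged under
simultaneous orthogonal, respectively unitary, conjugation. An
\emph{extended positive matrix} $X$ is a positive semidefinite quadratic form
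on a subspace, given the value $+\infty$ off that subspace. It has $N$
eigenvalues in $[0,\infty]$ and is encoded by $R=(I+X)^{-1}$. Increasing
sequences of such forms converge. For invertible $G$, we denote by $GXG^*+B$
the form $\xi\mapsto X[G^*\xi]+\langle B\xi,\xi\rangle$.

Let $(G_j,B_j)$ be independent copies of an invariant pair $(G,B)$ of
$N\times N$ matrices. Assume that $G$ is invertible, $B\ge0$, and
\begin{equation}\label{eq:matrix-assumption}
 \mathbb P(B\ne0)>0,\qquad
 \E\bigl(\log^+\|G\|+\log^+\|G^{-1}\|+\log^+\|B\|\bigr)<\infty.
\end{equation}
Define $X_n$ by \eqref{eq:sum}, and let $X_\infty$ be its increasing limit.
Put $A=GG^*$, $H=A^{-1}$ and $C=A^{-1/2}BA^{-1/2}$. Let $H_k,C_k$ be the upper
left $k\times k$ corners, and set
\[
 A^{[k]}=H_k^{-1},\qquad B^{[k]}=H_k^{-1/2}C_kH_k^{-1/2}.
\]
We write $X_n^{[k]}$ for the sums \eqref{eq:sum} built from independent copies
of $((A^{[k]})^{1/2},B^{[k]})$. With $\det H_0=1$, invariance and Cramer's
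rule give
\[
 \chi_k:=\E\log A^{[k]}_{11}=\E\log\det H_{k-1}-\E\log\det H_k.
\]
The variational formula for $(H_k^{-1})_{11}$ shows that $\chi_k$ is
nondecreasing in $k$. The numbers $\chi_k/2$ are the Lyapunov exponents
computed by \citet{Newman}. For a related recurrence criterion on affine
Grassmannians, see \citet{BenoistBruere}.

\begin{theorem}\label{thm:matrix}
Under these assumptions, let $k$ be the number of indices $j$ with
$\chi_j<0$. Then $X_\infty$ has exactly $k$ finite eigenvalues almost surely,
and
\[
 X_\infty\stackrel{\mathrm d}=
 O\diag\bigl(X_\infty^{[k]},\infty I_{N-k}\bigr)O^*,
\]
where $O$ is an independent Haar matrix.
\end{theorem}

\begin{proof}
We begin with finite stationary laws. Put $\xi_j=G_j^*\cdots G_1^*\xi_0$ for a
unit vector $\xi_0$. By invariance, the pairs
\[
 \bigl(|\xi_j|^2/|\xi_{j-1}|^2,\
 \langle B_j\xi_{j-1},\xi_{j-1}\rangle/|\xi_{j-1}|^2\bigr)
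\]
are independent copies of $(A_{11},B_{11})$. If $\chi_N<0$, the law of large
numbers shows that $X_\infty$ is finite and $G_1\cdots G_n\to0$. The law of
$X_\infty$ is then the only stationary law on finite matrices. If
$\chi_N\ge0$, the random walk $\log|\xi_j|$ is nonnegative infinitely often.
The conditional Borel--Cantelli lemma gives
$\langle X_n\xi_0,\xi_0\rangle\to\infty$, so there is no stationary law on
finite positive matrices.

Fix $1\le l\le N$, and let $J$ consist of the first $l$ columns of $I_N$. The
matrix $E=A^{-1/2}JH_l^{-1/2}$ is an isometry, and $B^{[l]}=E^*BE$. The pair
$((A^{[l]})^{1/2},B^{[l]})$ is invariant and satisfies
\eqref{eq:matrix-assumption}. The preceding paragraph applies to it, with
$\chi_l$ in place of $\chi_N$.

An invariant extended matrix with $l$ finite eigenvalues has the law of
$X=O\diag(Z,\infty I_{N-l})O^*$, where $Z$ is invariant of size $l$. Take $X$
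independent of $(G,B)$. By invariance, the polar factor of $G$ and then $O$
can be omitted when computing the eigenvalue law of $GXG^*+B$. The form
$A^{1/2}\diag(Z,\infty I_{N-l})A^{1/2}+B$ is finite precisely on the range of
$E$. In the orthonormal basis formed by the columns of $E$, its matrix is
\begin{equation}\label{eq:corner}
 (A^{[l]})^{1/2}Z(A^{[l]})^{1/2}+B^{[l]}.
\end{equation}
Consequently, an invariant stationary law with $l\ge1$ finite eigenvalues
exists if and only if $\chi_l<0$, and then
$Z\stackrel{\mathrm d}=X_\infty^{[l]}$.

We have $X_\infty=G_1X_\infty'G_1^*+B_1$, where $X_\infty'$ is built from the
shifted sequence. Thus the law of $X_\infty$ is stationary and invariant. The
number of its finite eigenvalues is shift invariant, hence almost surely
constant, and this constant is at most $k$. Conversely, $n$ steps of the
recursion applied to any stationary $X$ give a form which dominates $X_n$.
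Letting $n\to\infty$, we see that the ordered eigenvalues of $X_\infty$ are
stochastically below those of $X$. Taking the stationary law with $k$ finite
eigenvalues shows that the constant equals $k$.
\end{proof}

We now let the dimension vary and indicate it by a subscript $N$. Thus $k_N$
is the number of finite eigenvalues of $X_{N,\infty}$. The letters $A,B$ again
denote operators as in Section~\ref{sec:free}.

\begin{theorem}\label{thm:limit}
Suppose that the assumptions of Theorem~\ref{thm:matrix} hold for each $N$.
Assume the following.
\begin{enumerate}
\item The pair $((I+A_N)^{-1},(I+B_N)^{-1})$ converges in mixed moments, in
probability, to $((I+A)^{-1},(I+B)^{-1})$.
\item The mean spectral distributions of $A_N$ and of $A_N^{-1}$ are uniformly
integrable, and $\sup_N\E\tr_NB_N<\infty$.
\end{enumerate}
Put $\mu_n=\calT^n\delta_0$ and $\mu_\infty=\sigma_\kappa$. Then
$k_N/N\to\kappa$, and for every $g\in C[0,\infty]$,
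\[
 \sup_{1\le n\le\infty}\E\Bigl|\tr_Ng(X_{N,n})-\int g\,\dd\mu_n\Bigr|
 \longrightarrow0.
\]
\end{theorem}

\begin{proof}
Fatou's lemma gives $\varphi(B)<\infty$, so \eqref{eq:log} holds. Suppose that
invariant extended matrices, independent of $(A_N,B_N)$, have spectral
distributions converging in probability to $\mu\in\calP$. After one step,
their spectral distributions converge in probability to $\calT\mu$. Indeed,
clip the coefficients as in Lemma~\ref{lem:basic}, approximate
\eqref{eq:resolvent} uniformly by polynomials, and use the asymptotic freeness
of bounded families conjugated by independent Haar matrices
\citep{CollinsSniady}. The error from clipping is bounded by the proportion of
clipped eigenvalues. This treatment of inverses follows \citet{NasuSakuma}.
By induction, the assertion holds for every fixed finite $n$.

Let $l/N\to\theta\in(0,1)$. We claim that
\begin{equation}\label{eq:mean}
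 a_N:=\E\tr_lA_N^{[l]}\longrightarrow L(\theta).
\end{equation}
Apply the preceding paragraph and \eqref{eq:corner} with zero additive term
and $\mu=\theta\delta_1+(1-\theta)\delta_\infty$. The spectral distribution
of $\diag(A_N^{[l]},\infty I_{N-l})$ converges to a law of finite mass
$\theta$. By Lemma~\ref{lem:transport}, its transform $x=F(u)$ satisfies
$x=\theta/(1+uL(x))$. Hence $(\theta-x)/u\to\theta L(\theta)$ as $u\to0$, and
this is the first moment of its finite part. The Schur complement
$A_N^{[l]}$ is dominated by the corresponding corner of $A_N$. Interlacing
therefore transfers uniform integrability to $A_N^{[l]}$, and \eqref{eq:mean}
follows.

If $\theta<\kappa$, Jensen's inequality gives $\chi_l\le\log a_N<0$ for large
$N$. If $\theta>\kappa$, apply the same argument to $A_N^{-1}$. Jacobi's
identity for complementary minors and the definition of $L$ give
\[
 \chi_l(A_N)=-\chi_{N-l+1}(A_N^{-1}),\qquad
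 L_{A^{-1}}(1-\theta)=1/L_A(\theta)<1.
\]
Hence $\chi_l>0$ for large $N$. This proves that $k_N/N\to\kappa$.

Let again $0<\theta<\kappa$. By invariance and $\Tr B_N^{[l]}\le\Tr B_N$,
\[
 \frac1N\E\Tr\bigl(X_{N,\infty}^{[l]}-X_{N,n}^{[l]}\bigr)
 \le\frac{a_N^n}{1-a_N}\,\E\tr_NB_N.
\]
By \eqref{eq:corner}, the spectral distribution of
$\diag(X_{N,n}^{[l]},\infty I_{N-l})$ converges to $\calT^n\beta_\theta$. The
stochastic comparison at the end of the previous proof now gives
\[
 \liminf_{N\to\infty}\E\tr_N(I+uX_{N,\infty})^{-1}
 \ge F_{\calT^n\beta_\theta}(u)-K_\theta\,uL(\theta)^n
\]
for a constant $K_\theta$. Let $n\to\infty$ and then $\theta\uparrow\kappa$.
The laws $\sigma_\theta$ decrease to a fixed point of finite mass at least
$\kappa$, which is $\sigma_\kappa$ by Theorem~\ref{thm:free}. The lower limit
is thus at least $F_{\sigma_\kappa}(u)$. For $\kappa=0$ this bound is trivial.

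For $n_0\le n\le\infty$, the variable $\tr_N(I+uX_{N,n})^{-1}$ lies between
its values at $\infty$ and at $n_0$. The expected difference of these values
has upper limit at most $F_{\mu_{n_0}}(u)-F_{\sigma_\kappa}(u)$, which tends
to zero as $n_0\to\infty$. This proves the assertion for $g(z)=(1+uz)^{-1}$,
and density gives it for all $g$.
\end{proof}

\begin{remark}\label{rem:critical}
Formula \eqref{eq:mean} explains the exponent in \eqref{eq:tail}. If
$0<\kappa<1$, the finite part is an ordinary perpetuity whose multiplier has
mean tending to $L(\kappa)=1$. Thus eigenvalues escape until the remaining
recursion is critical. For matrices, our results give the profile $\Psi$ when
first $N\to\infty$ and then $n\to\infty$. We do not determine how fast $n$
may grow with $N$.
\end{remark}

\section{The Dufresne identity and the limiting free GIG laws}
\label{sec:dufresne}

Let $W_t$ be an $N\times N$ matrix of independent standard real Brownian
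motions. For $\alpha\in\mathbb R$, put
\[
 \dd M_t=M_t\,\dd W_t+\bigl(\tfrac12-\alpha\bigr)M_t\,\dd t,\qquad M_0=I_N,
 \qquad \mathcal I_t=\int_0^tM_sM_s^{\mathsf T}\,\dd s.
\]
For $p>k-1$, let $\mathcal W_k(p)$ be the Wishart law with density
proportional to $(\det S)^{(p-k-1)/2}e^{-\Tr S/2}$ on positive definite
$k\times k$ matrices. The theorem of \citet{RiderValko} states that
$\mathcal I_\infty^{-1}\sim\mathcal W_N(2\alpha)$ when $2\alpha>N-1$.

\begin{theorem}\label{thm:dufresne}
Let $\alpha\in\mathbb R$, and let $k$ be the number of $j\in\{1,\dots,N\}$
with $2j<2\alpha+N+1$. Then $\mathcal I_t^{-1}$ converges almost surely to a
matrix of rank $k$ with the law of
\[
 O\diag(S,0_{N-k})O^{\mathsf T},\qquad S\sim\mathcal W_k(2\alpha+N-k),
\]
where $O$ is Haar orthogonal and independent of $S$.
\end{theorem}

\begin{proof}
The limit exists by monotonicity. The integrals $\mathcal I_n$ are the sums
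\eqref{eq:sum} for $(G,B)=(M_1,\mathcal I_1)$. This pair is invariant and
satisfies \eqref{eq:matrix-assumption}.

In Stratonovich form, $\dd M=M\circ(\dd W-\alpha I\,\dd t)$. Hence
$\widehat M_s=M_1^{-1}M_{1-s}$, $0\le s\le1$, has the law of $M$ with
$\alpha$ replaced by $-\alpha$. Put $Y_s=\widehat M_s\widehat M_s^{\mathsf T}$.
The polar factor of $G$ conjugates $(H,C)$ to
\[
 \bigl(G^{-1}(G^{-1})^{\mathsf T},\ G^{-1}B(G^{-1})^{\mathsf T}\bigr)
 =\Bigl(Y_1,\int_0^1Y_s\,\dd s\Bigr).
\]
Both pairs are invariant, so they have the same law.

By It\^o's formula, $Y$ has drift $(N+1+2\alpha)Y$ and covariations
\[
 \dd\langle Y_{ab},Y_{cd}\rangle=2(Y_{ac}Y_{bd}+Y_{ad}Y_{bc})\,\dd s.
\]
Its $l\times l$ corner therefore solves the same martingale problem as the
process of size $l$ with parameter $\alpha_l=\alpha+(N-l)/2$. The coefficients
are smooth and elliptic on the positive definite cone, so the two processes
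have the same law. Consequently, $X_\infty^{[l]}$ has the law of the integral
$\mathcal I_\infty$ of size $l$ and parameter $\alpha_l$. Liouville's formula
gives $\E\log\det H_l=2l\alpha_l$, whence $\chi_l=2l-1-N-2\alpha$.

The number $k$ is thus the one in Theorem~\ref{thm:matrix}. If $k\ge1$, then
$2\alpha_k>k-1$, and the theorem of Rider and Valk\'o in dimension $k$ gives
$(X_\infty^{[k]})^{-1}\sim\mathcal W_k(2\alpha_k)$.
\end{proof}

For the free version, let $c_t$ be a circular Brownian motion with
$\varphi(c_tc_t^*)=t$, and let $\dd g_t=g_t\,\dd c_t$, $g_0=I$. We use the
following standard facts \citep{Biane1997,BianeSpeicher}. The operators $g_t$
are bounded and invertible. The process $(g_h^{-1}g_{h+t})_{t\ge0}$ is a copy
of $g$ which is $*$-free from $(g_s)_{s\le h}$. Moreover,
$\varphi(g_hg_h^*)=e^h$, and $\|g_h-I-c_h\|=O(h)$ as $h\downarrow0$.
Let $\FP(r,a)$ be the free Poisson law with rate $r$ and jump size $a$.

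\begin{theorem}\label{thm:free-dufresne}
Let $\lambda\in\mathbb R$ and
$\mathcal J_t=\int_0^te^{-\lambda s}g_sg_s^*\,\dd s$. As $t\to\infty$,
$\mathcal J_t^{-1}$ decreases strongly to an operator with law
\begin{equation}\label{eq:boundary}
 \begin{cases}
 \FP(\lambda,1),&\lambda\ge1,\\[2pt]
 \frac{1-\lambda}2\,\delta_0+
 \frac{1+\lambda}2\,\FP\bigl(1,\frac{1+\lambda}2\bigr),&|\lambda|<1,\\[2pt]
 \delta_0,&\lambda\le-1.
 \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma\in\calP$ be the increasing limit of the laws of $\mathcal J_t$.
For each small $h>0$, Theorem~\ref{thm:free} applies to
$A=e^{-\lambda h}g_hg_h^*$ and $B=\mathcal J_h$, and gives
$\sigma=\sigma_\kappa$. In particular, $\kappa=m(\sigma)$ does not depend on
$h$.

Fix $u\ge0$ and let $h\downarrow0$. In norm, $B=hI+O(h^{3/2})$ and
$A_u=I+O(h^{1/2})$. Also
\[
 \varphi(A_u)=1+(1-\lambda-u)h+o(h),\qquad \Var(A_u)=2h+o(h).
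\]
Locally uniformly in $x\in(0,1)$, we then have $D=xI+O(h^{1/2})$ and
\[
 (I+\rho A_u)^{-1}=xI-x(1-x)\bigl(A_u-\varphi(A_u)I\bigr)+O(h).
\]
Since $(1-x)/\rho=\varphi(A_u(I+\rho A_u)^{-1})$, it follows that
\[
 \frac{1-x}{x\rho(x,u)}=1+(2x-1-\lambda-u)h+o(h),\qquad V(x,u)=uxh+o(h).
\]
Taking $u=0$ and using Lemma~\ref{lem:monotone}, we find that $\kappa$ is the
point of $[0,1]$ nearest to $(1+\lambda)/2$. This settles the case
$\lambda\le-1$.

Let $\lambda>-1$ and write $F=F_\sigma$. Insert the two expansions in
Lemma~\ref{lem:transport}, divide by $h$ and let $h\downarrow0$. The result is
$(2F-1-\lambda-u)F'=F$. Thus $F(u+1+\lambda-F)$ is constant in $u$. Since
$F(0+)=\kappa$, we obtain
\[
 uF=(\kappa-F)(1+\lambda-\kappa-F).
\]
This equation has exactly one root in $(0,\kappa)$. If $\varrho$ is the image
of $\sigma$ under $z\mapsto1/z$, then $F(u)=\int w(w+u)^{-1}\varrho(\dd w)$.
For $\FP(r,a)$, the corresponding integral $x$ satisfies $ux=a(1-x)(r-x)$.
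If $\lambda\ge1$, then $\kappa=1$, and we take $x=F$ and $(r,a)=(\lambda,1)$.
If $|\lambda|<1$, then $1+\lambda-\kappa=\kappa$, and we take $x=F/\kappa$ and
$(r,a)=(1,\kappa)$. In both cases $\varrho$ is the law \eqref{eq:boundary}.
\end{proof}

By \citet[Proposition~2.13]{HasebeSzpojankowski}, \eqref{eq:boundary} is the
weak limit of $\fGIG(\lambda,1,q)$ as $q\downarrow0$, in the notation of
\citet{NasuSakuma}. For $0<\lambda<1$, the gamma law thus has two different
free counterparts. The free Poisson law appears in the free Matsumoto--Yor
property, and the boundary law of the free GIG family appears in the Dufresne
identity. The distinction is already present in finite dimension: for an
integer $2\alpha$ with $0\le2\alpha<N-1$, the singular Wishart law has rank
$2\alpha$, whereas the limit in Theorem~\ref{thm:dufresne} has the larger rank
$\lfloor\alpha+N/2\rfloor$.

\end{document}
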